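# Short Proofs of Corrected Secrecy Guarantees for Multi-Sensor Fusion Under Multiple Packet Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sensor networks that report over lossy wireless links are exposed to eavesdropping. Huang, Liu and He proposed an encoding-based fusion scheme for such networks and stated two guarantees: the legitimate user's error covariance obeys a modified Riccati bound, and the eavesdropper's mean error diverges. We show that neither holds as printed, and we give short proofs of corrected versions for independent Bernoulli channels. The Riccati bound is proved under an explicit limit on the quantization error. For confidentiality, we assume that the process noise covariance is positive definite and that the eavesdropper runs the prescribed decoder and filter. One identity then shows that the expected norm of its error grows exponentially if some channel has encoding weight above one and interception probability below one. The same holds for the expected norm of its mean error given the channel outcomes, provided that sensor's mean output is not identically zero.

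## I. Introduction

A fusion center in a wireless sensor network must tolerate lost packets, and the packets it uses may also reach an eavesdropper. A privacy-preserving mechanism (PPM) should keep the data useful to the legitimate user while spoiling the eavesdropper's estimate.

Tsiamis, Gatsis and Pappas obtained secrecy first by withholding data [2] and then by coding each packet against the last acknowledged one [3]. Their code relies on a *critical event*, in which the user receives a packet that the eavesdropper misses. Codes that are lossless in expectation were developed in [4], [5], and [5] adopts divergence of the mean error as its criterion, following [6]. More recently, [7] obtained divergence by a different mechanism, partial encryption that destroys detectability.

Huang, Liu and He [1] treat several sensors with separate lossy channels. Their secrecy result consists of a covariance bound [1, Theorem 2] and a divergence theorem [1, Theorem 4]. As in [3], [5], divergence is first argued in a worst case and then transferred by comparing information sets. That argument uses three lemmas, including a uniform lower bound on the eavesdropper's gain. We know of no other proof for this scheme.

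Both theorems are false as printed, so we prove corrected statements. Our contributions are the following.

(1) We obtain exponential divergence by changing two interception outcomes in the information form of the filter (Theorem 2). The process noise covariance must be positive definite, as [1, Lemma 2] also requires. We need no worst-case reduction, no lower bound on the gain, and no bound on the eavesdropper's covariance.

(2) Under a limit on the quantization error, we obtain the Riccati bound from one matrix identity and the fixed-gain comparison of [8], [9] (Theorem 1). Boundedness follows when a mean-square stabilizing gain exists.

(3) We give counterexamples that explain the corrections. In particular, divergence of the mean error needs a nonzero mean output. We prove it in expected norm over the channel outcomes, because its averaged and almost-sure versions both fail.

Section II sets up the model, and Section III contains the proofs. Section IV gives the counterexamples, and Section V concludes.

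*Notations:* Symmetric matrices are compared in the semidefinite order. The symbol $\|\cdot\|$ denotes the Euclidean norm or its operator norm, and $\odot$ denotes the Hadamard product.

## II. Problem Statement

### A. Multi-Sensor System and Channels

For $k\ge0$ and $i=1,\dots,M$, let

$$x_{k+1}=Ax_k+w_{k+1},\qquad y_{i,k}=C_ix_k+v_{i,k}, \tag{1}$$

where $x_0\sim\mathcal N(\bar x_0,\bar P_0)$, $w_k\sim\mathcal N(0,Q)$ and $v_{i,k}\sim\mathcal N(0,R_i)$ with $R_i>0$. Each $C_i$ has full row rank. Let $C$ be the stack of the $C_i$, which may have any rank, and let $R=\mathrm{diag}\{R_i\}$.

Packet $(i,k)$ reaches the user if $\gamma_{i,k}=1$ and the eavesdropper if $\gamma^e_{i,k}=1$. These *outcomes* are Bernoulli variables with means $\bar\gamma_i,\bar\gamma_i^e\in(0,1]$. The outcomes, the initial state, the noises and the random numbers used by the quantizers are mutually independent. Let $\mathcal H$ be the $\sigma$-algebra of all outcomes. Thus $\mathbb E[\,\cdot\,|\mathcal H]$ averages over everything else with the outcomes held fixed.

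### B. Encoding and Decoding

Given weights $a_i>0$ and a scale $s\ne0$, the PPM of [1] forms the packet $z_{i,k}$ and its decoded value $\bar y_{i,k}$ by

$$\begin{aligned}
z_{i,k}&=\mathcal Q_i\big((y_{i,k}-r_{i,k})/s\big), & \bar y_{i,k}&=sz_{i,k}+r_{i,k},\\
r_{i,k+1}&=a_i(r_{i,k}+\gamma_{i,k}sz_{i,k}), & r_{i,0}&=0 .
\end{aligned}\tag{2}$$

Equivalently, the reference is $r_{i,k}=a_i^{k-t}\bar y_{i,t}$, where $t<k$ is the last reception time. As in [3], it is zero until a packet has been received.

The quantizer $\mathcal Q_i$ rounds each entry, independently and without bias, to an adjacent multiple of $\delta_i$. Hence $\bar y_{i,k}=y_{i,k}+se_{i,k}$. Given $\mathcal H$, the plant signals and the other rounding errors up to time $k$, the error $e_{i,k}$ has mean zero and covariance at most $\delta_i^2I/4$.

The eavesdropper knows the user's outcomes and runs the same decoder. Its action after a miss is not spelled out in [1]. We follow the channel model of [1], in which a lost packet is read as zero:

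$$\bar y^e_{i,k}=sz_{i,k}+r^e_{i,k},\qquad r^e_{i,k+1}=a_i(r^e_{i,k}+\gamma_{i,k}\gamma^e_{i,k}sz_{i,k}),\qquad r^e_{i,0}=0 .$$

The value $\bar y^e_{i,k}$ is used only when $\gamma^e_{i,k}=1$. Subtracting (2) gives the mismatch between the decoders:

$$d_{i,k}\triangleq\bar y^e_{i,k}-\bar y_{i,k}=-s\sum_{j<k}a_i^{k-j}\gamma_{i,j}(1-\gamma^e_{i,j})z_{i,j}. \tag{3}$$

The packets and rounding errors do not depend on the interception outcomes.

### C. Problem

Let $\tilde x_{k|k}=x_k-\hat x_{k|k}$ and $\tilde x^e_{k|k}=x_k-\hat x^e_{k|k}$ be the errors of the filters in Section III-A, and put

$$m_k=\mathbb E[\tilde x^e_{k|k}\mid\mathcal H].$$

**Definition 1.** The scheme achieves secrecy if

(i) $\mathbb E[\tilde x_{k|k}\tilde x_{k|k}^\top]$ is bounded in $k$, and

(ii) $\mathbb E\|m_k\|\to\infty$.

Condition (i) is that of [1]. In place of (ii), [1] writes $\|\mathbb E\tilde x^e_{k|k}\|\to\infty$, while its proof holds the outcomes and gains fixed. This may mean either $\|\mathbb Em_k\|\to\infty$ or $\|m_k\|\to\infty$ almost surely. Both are stronger than (ii), and Example 2 refutes the divergence theorem under both readings.

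The hypothesis of [1, Theorem 4] is that a channel with $a_i>1$ has a critical event $\{\gamma_{i,n}=1,\gamma^e_{i,n}=0\}$ with probability one. Such an event almost surely occurs at some time exactly when $\bar\gamma_i^e<1$, which is the hypothesis of Theorem 2. Corollary 1 treats an event forced at a given time.

As in the analysis of [1], confidentiality refers to the prescribed filter. Some restriction is unavoidable, since the estimator $A^k\bar x_0$ has zero mean error.

**Problem 1.** Establish (i) and (ii) for the filter of [1] under explicit conditions.

## III. Main Results

### A. Centralized Fusion Estimator

A breve keeps only the blocks of the packets received at time $k$; in particular, $\breve y_k$ stacks the received $\bar y_{i,k}$. Starting from $\hat x_{0|-1}=\bar x_0$ and $P_0=\bar P_0$, the filter is

$$\begin{aligned}
S_k&=\breve CP_k\breve C^\top+\breve R, & K_k&=P_k\breve C^\top S_k^{-1},\\
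\hat x_{k|k}&=\hat x_{k|k-1}+K_k(\breve y_k-\breve C\hat x_{k|k-1}), & \hat x_{k+1|k}&=A\hat x_{k|k},\\
P_{k|k}&=P_k-K_k(S_k-\breve D_k)K_k^\top, & P_{k+1}&=AP_{k|k}A^\top+Q .
\end{aligned}\tag{4}$$

The update is skipped if nothing arrives. Here $D_k=\mathrm{diag}\{s^2\mathbb E[e_{i,k}e_{i,k}^\top|\mathcal H]\}$ is the decoding error covariance, which depends only on outcomes before time $k$. Any upper bound with this property may be used instead, such as $\mathrm{diag}\{s^2\delta_i^2I/4\}$.

From (4),

$$\begin{aligned}
\tilde x_{k|k}&=(I-K_k\breve C)\tilde x_{k|k-1}-K_k(\breve v_k+s\breve e_k),\\
P_{k|k}&=(I-K_k\breve C)P_k(I-K_k\breve C)^\top+K_k(\breve R+\breve D_k)K_k^\top .
\end{aligned}\tag{5}$$

Given $\mathcal H$, the vectors $\tilde x_{k|k-1}$, $\breve v_k$ and $\breve e_k$ are centered and uncorrelated. By induction, the actual error covariances given $\mathcal H$ satisfy $\Sigma_{k|k-1}\le P_k$ and $\Sigma_{k|k}\le P_{k|k}$, with equality for the exact $D_k$.

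The eavesdropper runs (4) with $\gamma^e_{i,k}$, $\bar y^e_{i,k}$ and any $D^e_k\ge0$ determined by the outcomes before time $k$. Its matrix $P^e_k$ is determined by the same outcomes, and (5) gives $P^e_k\ge Q$ for $k\ge1$.

### B. Performance of the Legitimate User

Fix $\lambda\in[0,1]$ and $\omega_i\in(0,1]$, and put

$$\tilde R=\mathrm{diag}\{R_i/\omega_i^2\},\quad \Delta=\mathrm{diag}\{(1-\omega_i^2)R_i\},\quad \Gamma_k=\mathrm{diag}\{\gamma_{i,k}I\},\quad\bar\Gamma=\mathbb E\Gamma_k .$$

Let $\mathcal W$ have all entries equal to $1/\bar\gamma_i$ in its $i$-th diagonal block and to $1$ elsewhere. Then $\mathbb E[\Gamma_kU\Gamma_k]=\bar\Gamma(\mathcal W\odot U)\bar\Gamma$ for every fixed $U$. Define

$$\begin{aligned}
g(X)&=AXA^\top+Q-\lambda AXC^\top\big[\mathcal W\odot(CXC^\top+\tilde R)\big]^{-1}CXA^\top,\\
\mathcal T_L(X)&=(1-\lambda)AXA^\top+\lambda\,\mathbb E\big[(A-L\Gamma_kC)X(A-L\Gamma_kC)^\top\big].
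\end{aligned}$$

**Theorem 1.** Suppose that, almost surely and for all $k$,

$$\breve D_k\le(1-\lambda)S_k+\lambda\breve\Delta . \tag{6}$$

If $\mathcal V_0\ge\bar P_0$ and $\mathcal V_{k+1}=g(\mathcal V_k)$, then $\mathbb E\Sigma_{k|k-1}\le\mathcal V_k$ for all $k$. If also $\mathcal T_L(Z)<Z$ for some $L$ and some $Z>0$, then $\mathcal V_k$ is bounded and Definition 1(i) holds.

*Proof.* Work first on the received blocks, omitting breves and time indices. Put $N=\tilde R-R$ and $\tilde S=S+N\ge\tilde R$. Then

$$S-S\tilde S^{-1}S=N-N\tilde S^{-1}N\ge N-N\tilde R^{-1}N=\Delta .$$

With (6), this gives $S-D\ge\lambda(S-\Delta)\ge\lambda S\tilde S^{-1}S$. Hence, by (4),

$$P_{k|k}\le P_k-\lambda P_k\breve C^\top\tilde S^{-1}\breve CP_k . \tag{7}$$

For any fixed $L$, completing the square shows that

$$A\big(P_k-P_k\breve C^\top\tilde S^{-1}\breve CP_k\big)A^\top\le(A-L\Gamma_kC)P_k(A-L\Gamma_kC)^\top+L\Gamma_k\tilde R\Gamma_kL^\top .$$

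Since $\Gamma_k$ is independent of $P_k$, it follows that

$$\mathbb EP_{k+1}\le\mathcal T_L(\mathbb EP_k)+Q_L,\qquad Q_L\triangleq Q+\lambda L\,\mathbb E[\Gamma_k\tilde R\Gamma_k]L^\top .$$

The map $\mathcal T_L$ is linear and preserves order. For $X\ge0$, the expression $\mathcal T_L(X)+Q_L$ is quadratic in $L$ and attains its minimum $g(X)$ at

$$L=AXC^\top\big[\mathcal W\odot(CXC^\top+\tilde R)\big]^{-1}\bar\Gamma^{-1}.$$

Using this gain with $X=\mathcal V_k$ proves $\mathbb EP_k\le\mathcal V_k$ by induction.

If $\mathcal T_L(Z)<Z$, choose $t$ with $\mathcal V_0\le tZ$ and $Q_L\le t(Z-\mathcal T_L(Z))$. Then $\mathcal V_k\le tZ$ by induction. Finally, $\Sigma_{k|k}\le P_k$ by (7). ∎

**Remark 1.** Two special cases relate this theorem to [1].

- For $\lambda=1$, $g$ is the Riccati map of [1] with $\mathscr H_i=\omega_iR_i^{-1/2}C_i$. Condition (6) then holds if each block of $D_k$ is at most $(1-\omega_i^2)R_i$. The inequality $\mathcal T_L(Z)<Z$ is condition (1) of [1, Theorem 3].
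- For $\omega_i=1$, condition (6) reads $S_k-\breve D_k\ge\lambda S_k$. This is the inequality that [1] draws from its Lemma 1, with $\lambda$ in place of its factor $W_k^2$.

The printed theorem pairs the hypothesis of the second case with the conclusion of the first, and Example 3 shows that this fails. We have also corrected $\mathcal W$, whose diagonal blocks in [1] have entries $1/(1-\bar\gamma_i)$. The uniqueness and capacity statements of [1] concern the Riccati map alone and are adapted from [9]. We neither use nor reprove them.

### C. Confidentiality Against the Eavesdropper

Assume $Q>0$, and put $\beta=\|Q^{-1}+C^\top R^{-1}C\|$. For $k\ge1$, the inequality $P_k^e\ge Q$ gives

$$0<Y_k\triangleq(P^e_k)^{-1}+\sum_l\gamma^e_{l,k}C_l^\top R_l^{-1}C_l\le\beta I .$$

On the intercepted blocks, direct multiplication gives $Y_kK^e_k=\breve C^\top\breve R^{-1}$. The error therefore obeys the usual information form [10]:

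$$Y_k\tilde x^e_{k|k}=(P^e_k)^{-1}\tilde x^e_{k|k-1}-\sum_l\gamma^e_{l,k}C_l^\top R_l^{-1}(v_{l,k}+se_{l,k}+d_{l,k}). \tag{8}$$

Since $C_i$ has full row rank, there is $\sigma_i>0$ such that $\|C_i^\top R_i^{-1}u\|\ge\sigma_i\|u\|$ for all $u$. Put $\epsilon_i=\min\{\bar\gamma^e_i,1-\bar\gamma^e_i\}$.

**Theorem 2.** Let $Q>0$, and let channel $i$ have $a_i>1$ and $\bar\gamma^e_i<1$. With $c=|s|\bar\gamma_i\epsilon_i^2\sigma_i/\beta>0$, for all $0\le j<k$,

$$\mathbb E\|\tilde x^e_{k|k}\|\ge c\,a_i^{k-j}\,\mathbb E\|z_{i,j}\|,\qquad \mathbb E\|m_k\|\ge c\,a_i^{k-j}\,\|\mathbb Ez_{i,j}\| . \tag{9}$$

Consequently, $\mathbb E\|\tilde x^e_{k|k}\|$ grows at least as fast as a positive multiple of $a_i^k$. If $C_iA^j\bar x_0\ne0$ for some $j\ge0$, then so does $\mathbb E\|m_k\|$, and Definition 1(ii) holds.

*Proof.* Set $(\gamma^e_{i,j},\gamma^e_{i,k})$ to $(p,q)\in\{0,1\}^2$, keeping all other outcomes, noises and random numbers. Let $\tilde x^{pq}$ and $F^{pq}$ be the resulting values of $\tilde x^e_{k|k}$ and $Y_k\tilde x^e_{k|k}$.

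On the right of (8), $q$ appears only as the coefficient of the $i$-th summand. Hence

$$F^{p0}-F^{p1}=C_i^\top R_i^{-1}(v_{i,k}+se_{i,k}+d_{i,k}). \tag{10}$$

On the right of (10), $p$ appears only in the $j$-th term of the sum (3). Hence

$$F^{10}-F^{11}-F^{00}+F^{01}=s\,a_i^{k-j}\gamma_{i,j}\,C_i^\top R_i^{-1}z_{i,j}. \tag{11}$$

Taking norms gives

$$\beta\sum_{p,q}\|\tilde x^{pq}\|\ge|s|\,\sigma_i\,a_i^{k-j}\gamma_{i,j}\|z_{i,j}\| .$$

The actual pair $(\gamma^e_{i,j},\gamma^e_{i,k})$ is independent of the four vectors $\tilde x^{pq}$ and takes each value with probability at least $\epsilon_i^2$. Thus

$$\mathbb E\|\tilde x^e_{k|k}\|\ge\epsilon_i^2\sum_{p,q}\mathbb E\|\tilde x^{pq}\| .$$

Since $\gamma_{i,j}$ is independent of $z_{i,j}$, the first bound in (9) follows.

For the second, apply $\mathbb E[\,\cdot\,|\mathcal H]$ to (11) before taking norms. All four versions of $Y_k$ are $\mathcal H$-measurable, so the same steps apply to $m_k$ and $\mathbb E[z_{i,j}|\mathcal H]$. Jensen's inequality completes the bound.

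Finally, unbiased rounding gives $|s|\,\mathbb E\|z_{i,0}\|\ge\mathbb E\|y_{i,0}\|>0$. Also, by (2),

$$s\,\mathbb Ez_{i,j}=C_iA^j\bar x_0-s\bar\gamma_i\sum_{t<j}a_i^{j-t}\,\mathbb Ez_{i,t}.$$

So $\mathbb Ez_{i,j}\neq0$ at the first $j$ for which $C_iA^j\bar x_0\ne0$. ∎

Theorems 1 and 2 solve Problem 1.

**Remark 2.** The left side of (11) is a mixed discrete derivative, a standard tool for functions of independent bits [11]. It removes the prediction and all other channels at once. The argument of [1] instead needs $(K^e_k)^\top K^e_k\ge\bar\kappa I$ with $\bar\kappa>0$. This is impossible when the intercepted measurements outnumber the states, as happens in the simulation of [1].

The next corollary is not needed for secrecy. It covers a critical event at a prescribed time, including the worst case in which channel $i$ is otherwise always intercepted. Write $\bar d_{l,k}=\mathbb E[d_{l,k}|\mathcal H]$. Conditioning (8) on $\mathcal H$ gives

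$$Y_km_k=(P^e_k)^{-1}Am_{k-1}-\sum_l\gamma^e_{l,k}C_l^\top R_l^{-1}\bar d_{l,k}. \tag{12}$$

**Corollary 1.** Let $Q>0$ and $a_i>1$. Force $(\gamma_{i,n},\gamma^e_{i,n})=(1,0)$, leaving the law of the other outcomes unchanged. Suppose that $\mathbb Ed_{i,n+1}\ne0$, as the proof of [1, Lemma 3] takes for granted.

(a) If $\bar\gamma^e_i<1$, then $\liminf_k a_i^{-k}\,\mathbb E\|m_k\|>0$.

(b) Almost surely, $m_k$ is unbounded whenever $\bar d_{i,k}$ is unbounded. For $\bar\gamma^e_i=1$, this is the case whenever $\bar d_{i,n+1}\ne0$.

(c) If $\bar\gamma^e_l=1$ for all $l$, and $P^e_k$ is deterministic and convergent, then $a_i^{-k}\,\mathbb E\tilde x^e_{k|k}$ has a nonzero limit. In particular, the printed conclusion $\|\mathbb E\tilde x^e_{k|k}\|\to\infty$ holds.

*Proof.* (a) If $\mathbb Ez_{i,j}\ne0$ for some $j>n$, the proof of (9) applies to this $j$. Otherwise (3) gives $\mathbb Ed_{i,k}=a_i^{k-n-1}\mathbb Ed_{i,n+1}$ for $k>n$. Changing only $\gamma^e_{i,k}$, as in (10), then yields $\mathbb E\|m_k\|\ge(\epsilon_i\sigma_i/\beta)\|\mathbb Ed_{i,k}\|$.

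(b) Let $B_k$ be the event that, at time $k>n$, the eavesdropper intercepts channel $i$ and misses every other channel with $\bar\gamma_l^e<1$. The remaining channels have no mismatch, so on $B_k$ equation (12) gives

$$\sigma_i\|\bar d_{i,k}\|\le\beta\big(\|m_k\|+\|A\|\,\|m_{k-1}\|\big).$$

The event $B_k$ has a fixed positive probability and is independent of the earlier outcomes, which determine $\bar d_{i,k}$. Lévy's Borel–Cantelli lemma [12, Theorem 12.15] states that, almost surely, infinitely many events of an adapted sequence occur whenever their conditional probabilities given the past have infinite sum. Apply it to $B_k\cap\{\|\bar d_{i,k}\|>b\}$ for each integer $b$. For the last assertion, (3) gives $\bar d_{i,k}=a_i^{k-n-1}\bar d_{i,n+1}$.

(c) Put $u_k=a_i^{-k}\mathbb E\tilde x^e_{k|k}$, $\theta=a_i^{-n-1}\mathbb Ed_{i,n+1}$ and $G_k=Y_k^{-1}(P^e_k)^{-1}$. For $k>n$, we have $G_k=I-K^e_kC$, and (12) gives

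$$u_k=a_i^{-1}G_kAu_{k-1}-Y_k^{-1}C_i^\top R_i^{-1}\theta .$$

By (5), the limits $P,G,Y$ of $P^e_k,G_k,Y_k$ satisfy $P\ge(AG)P(AG)^\top+Q$. Thus $AG$, and hence $GA$, has spectral radius below one. The recursion is eventually a uniform contraction in a suitable norm, so

$$u_k\to-(I-GA/a_i)^{-1}Y^{-1}C_i^\top R_i^{-1}\theta\ne0 .\qquad∎$$

## IV. Counterexamples

**Example 1 (a nonzero mean is necessary).** Suppose that $C_lA^j\bar x_0=0$ for all $j$ and every channel with $\bar\gamma^e_l<1$. This holds, for instance, when $\bar x_0=0$. Induction in (2) gives $\mathbb E[z_{l,j}|\mathcal H]=0$ on those channels, so every $\bar d_{l,k}$ vanishes. Then $m_k=0$ for all $k$, however many critical events occur. This refutes [1, Theorem 4] as printed.

Together with Theorem 2, it gives an exact criterion. If $Q>0$ and all $a_l>1$, then Definition 1(ii) holds if and only if some channel has $\bar\gamma^e_i<1$ and $C_iA^j\bar x_0\neq0$ for some $j$.

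A condition on $Q$ is also needed: if $Q=\bar P_0=0$, the eavesdropper's gain and error both vanish.

**Example 2 (the stronger forms of divergence fail).** Take a scalar system with two sensors and

$$A=0,\quad C_l=R_l=Q=s=\bar x_0=1,\quad a_1=2,\quad a_2=4,$$

$$\bar\gamma_1=1,\qquad \bar\gamma_2=\bar\gamma^e_1=\bar\gamma^e_2=\tfrac12 .$$

Force a critical event on channel 1 at time $n=1$.

On channel 1, the means $\mathbb Ez_{1,j}$ are $1,-2,0,0,\dots$. By (3), $\mathbb Ed_{1,k}=-2^{k-1}+2^k=2^{k-1}$ for $k\ge2$. The hypotheses of Corollary 1(a) therefore hold.

On channel 2, (2) gives $\mathbb Er_{2,k+1}=2\mathbb Er_{2,k}+2\mathbb Ey_{2,k}$. Hence $\mathbb Er_{2,k}=2^k$ and $\mathbb Ed_{2,k}=-\frac12\mathbb Er_{2,k}=-2^{k-1}$ for $k\ge1$.

By (12),

$$m_k=-\frac{\gamma^e_{1,k}\bar d_{1,k}+\gamma^e_{2,k}\bar d_{2,k}}{1+\gamma^e_{1,k}+\gamma^e_{2,k}} .$$

For $k\ge2$, the two current outcomes are exchangeable and independent of the mismatches. Thus $\mathbb E\tilde x^e_{k|k}=0$ for all $k\ge2$. Moreover, $m_k=0$ whenever both packets are missed, which almost surely happens infinitely often. Both readings of the printed conclusion fail, although $Q>0$ and the mean mismatch grows exponentially.

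**Example 3 (the printed covariance bound fails).** Take one scalar sensor, the exact $D_k$, and

$$A=C=s=\delta_1=1,\qquad Q=\bar P_0=100,\qquad\bar x_0=0,\qquad\bar\gamma_1=\tfrac12 .$$

The printed and corrected $\mathcal W$ coincide here. Since $D_k\le1/4$ and $P_k\ge100$, the parameters $\delta_N=1/400$ and $\eta=1/20$ are admissible in [1, Lemma 1]. They give $W_k^2=1-\delta_N-\eta-\delta_N/\eta>1/2$.

After the first update, the bound claimed in [1] is therefore

$$200-\frac{100^2}{2(100+R/W_k^2)}\le150+R .$$

By (5), however, $\mathbb E\Sigma_{1|0}\ge150+\frac12K^2D_0$, where $K=100/(100+R)$. Here $D_0=\mathbb E[f(1-f)]$, with $f$ the fractional part of $y_{1,0}\sim\mathcal N(0,100+R)$. As $R\to0$, $K$ tends to $1$ and $D_0$ has a positive limit. The claimed bound thus fails for all sufficiently small $R>0$.

## V. Conclusions

We have corrected the two secrecy guarantees of [1] and proved them for independent Bernoulli channels. Under the quantization condition (6), the user's covariance bound reduces to a fixed-gain comparison. For $Q>0$, identity (11) shows that one imperfectly intercepted channel with $a_i>1$ makes the expected error norm of the prescribed eavesdropper grow exponentially. If that sensor's mean output is not identically zero, the expected norm of the conditional mean error grows exponentially as well. These results make no claim about an eavesdropper that uses a different estimator.

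## References

[1] J. Huang, J. J. R. Liu, and X. He, "Privacy-preserving fusion for multi-sensor systems under multiple packet dropouts," arXiv:2507.13286, 2025.

[2] A. Tsiamis, K. Gatsis, and G. J. Pappas, "State estimation with secrecy against eavesdroppers," arXiv:1612.04942, 2016.

[3] A. Tsiamis, K. Gatsis, and G. J. Pappas, "State-secrecy codes for networked linear systems," *IEEE Trans. Autom. Control*, vol. 65, 2020; arXiv:1709.04530.

[4] J. Huang, C. Gao, and X. He, "Privacy-preserving state estimation with unreliable channels," *ISA Trans.*, vol. 127, 2022.

[5] J. Huang, F. Jia, and X. He, "Recursive privacy-preserving estimation over Markov fading channels," arXiv:2506.02725, 2025.

[6] L. Zou, Z. Wang, B. Shen, H. Dong, and G. Lu, "Encrypted finite-horizon energy-to-peak state estimation for time-varying systems under eavesdropping attacks: Tackling secrecy capacity," *IEEE/CAA J. Autom. Sinica*, vol. 10, no. 4, pp. 985–996, 2023.

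[7] Z. Hu, J. J. R. Liu, J. Shang, and Z. Shu, "Privacy-aware state estimation: From coarse to precise privacy protection," arXiv:2606.29412, 2026.

[8] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, vol. 49, no. 9, pp. 1453–1464, 2004.

[9] C. Yang, J. Zheng, X. Ren, W. Yang, H. Shi, and L. Shi, "Multi-sensor Kalman filtering with intermittent measurements," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[10] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[11] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[12] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.
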